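# STABILIZATION OF A CUTTING PLANE METHOD: GEOMETRIC FORGETTING OF ERRORS IN THE MINIMIZATION OF CONVEX NONSMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic algorithm is given for minimizing within $\varepsilon$ a convex function of $n\ge2$ variables which has Lipschitz constant 1 on the ball of radius 2 and a minimum point in the unit ball. It makes $N=O(n\log(n/\varepsilon))$ evaluations of the function and a subgradient, with $O(n^2)$ operations per evaluation on average. The $k$-th evaluation may carry any error up to $\delta_k=c_0\varepsilon\, n^{\lfloor (N-k)/N_0\rfloor}$, where $N_0=O(n\log n)$. Thus only the last $O(n\log n)$ evaluations need accuracy of order $\varepsilon$, however small $\varepsilon$ is. Apart from operations on $O(\log n)$-bit words, the arithmetic of step $k$ needs only absolute accuracy $\delta_k/n^2$. A variant has the same property without knowing $N$. For large $n$ and $\varepsilon\le1/n$, no deterministic method with at most $\exp(n^{1/4})$ steps tolerates a larger nonincreasing sequence of evaluation errors, up to the constants in $c_0$ and $N_0$.

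## 1. Introduction

The ellipsoid method of Shor and of Yudin and Nemirovsky (see [9]) is sensitive to rounding. Sonnevend [12, Theorem 2] showed that a stabilized version needs only polynomial accuracy. With the Lipschitz constant and the radius normalized to 1, it reaches the error $\varepsilon$ in $O(n^2\log(1/\varepsilon))$ steps, provided that storage, arithmetic and subgradients have the absolute accuracy

$$\varepsilon_0\le \mathrm{const}\cdot\varepsilon^{10}n^{-4}\quad\text{at every step.}\tag{1.1}$$

He also notes that a factored form allows $\varepsilon^7$.

The number of steps has since been settled. Vaidya's method [13] needs $O(n\log(n/\varepsilon))$ steps, and Blanchard, Zhang and Jaillet [2] implement it with $O(n^2\log(n/\varepsilon))$ bits. Jiang, Lee, Song and Wong [7] obtain $O(n^2)$ operations per step by randomization. Obozov and Gasnikov [10] do so deterministically, in exact arithmetic. Evaluation errors of order $\varepsilon$ are known to be harmless; see [5] and [10, Section 6].

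These analyses impose the final accuracy on all steps. The reason is that a wrong cut may remove the minimum point for good. Gradient methods for smooth strongly convex functions behave better, since the effect of an old error decays geometrically [11]. For general convex functions, restarting from the best point found does not give such a decay. Even from a $2\varepsilon$-optimal point, order $n\log(1/\varepsilon)$ exact evaluations may be needed (see the end of Section 5).

We show that geometric forgetting is nevertheless possible, without smoothness or growth assumptions. Condition (1.1) is replaced by the condition that step $k$ of $N$ has error at most

$$\delta_k=c_0\,\varepsilon\; n^{\lfloor (N-k)/N_0\rfloor},\qquad N_0=O(n\log n).\tag{1.2}$$

The exponent of $\varepsilon$ becomes 1, for arithmetic and storage as well as for evaluations. The number of steps which need the final accuracy falls from order $n\log(1/\varepsilon)$ to $O(n\log n)$. The counts of steps and operations are not new; they have the order known from [7], [10].

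Section 2 describes the method and proves that (1.2) suffices. Section 3 removes the need to know $N$. Section 4 constructs the two subalgorithms. Section 5 shows that (1.2) is optimal, including the factor $\log n$ in $N_0$.

The method passes from stage to stage the approximate shape of a level set, determined from inside as well as from outside. Finding such a shape by shallow cuts is classical [6], and renewing it at each stage is familiar from annealing [8]. The classical procedure tests $2n$ points per cut, whereas here a whole stage takes $O(n\log n)$ evaluations. A stage also verifies its result independently of all earlier stages.

**Remark.** The constants are very large, and no practical efficiency is claimed. Optimality is proved for evaluation errors, deterministic methods and prescribed nonincreasing tolerances. It is not claimed for the power of $n$ in the arithmetic accuracy.

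## 2. Description of the method and an error estimate for it

Let $G$ be the closed unit ball of $\mathbf R^n$, $n\ge2$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. All unspecified constants are absolute.

Let $\mathcal F$ be the class of convex functions on $2G$ with Lipschitz constant 1 whose minimum $f^*$ is attained at some $x^*\in G$. A radius $R$ and a Lipschitz constant $L$ are reduced to this case by passing to $f(Rx)/(LR)$. We assume $|f(0)|\le1$, only to bound the size of the numbers. Let $0<\varepsilon\le1$.

At each step the algorithm chooses $z\in2G$ and receives an answer $(\varphi,g)$. The answer has *error at most* $\delta$ if

$$|\varphi-f(z)|\le\delta,\qquad f(z')\ge\varphi+\langle g,z'-z\rangle-\delta\quad(z'\in2G).\tag{2.1}$$

If $f(z)$ and the components of a subgradient are measured within $\varepsilon_0$, then (2.1) holds with $\delta=(1+4\sqrt n)\varepsilon_0$. The errors may be chosen adversarially.

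The algorithm uses two kinds of numbers. *Short* numbers are fixed-point numbers of $O(\log n)$ bits, independently of $\varepsilon$. *Long* numbers have modulus at most $n^{O(1)}$. They are added, multiplied and compared, and their leading digits are read.

We say that *step $k$ has error at most* $\delta_k$ if its answer does, and if each of its long additions and multiplications is performed and stored within $\delta_k/n^2$. Words of $\log_2(1/\delta_k)+O(\log n)$ bits suffice for this.

**Theorem 1.** *There are constants $c_0,C_0>0$ with the following property. Put*

$$N_0=\lceil C_0n\log n\rceil,\qquad M=\lfloor\log(1/\varepsilon)/\log n\rfloor,\qquad N=(M+1)N_0 .$$

*There is a deterministic $N$-step algorithm, with $O(n^2N)$ operations and $O(n^2)$ stored numbers, which for every $f\in\mathcal F$ returns a point $\hat z$ with $f(\hat z)-f^*\le\varepsilon$, provided that each step $k$ has error at most* (1.2).

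In particular, the constant accuracy $\varepsilon_0=\mathrm{const}\cdot\varepsilon n^{-2}$ suffices for the measurements and the long numbers. If an evaluation with error $\delta$ costs $\delta^{-p}$, for a fixed $p>0$, all evaluations together cost $O_p(\varepsilon^{-p}n\log n)$.

### The subalgorithms

Let $Q=[-1,1]^n$. A *cut at* $y\in Q$ is a halfspace $\{y':\langle a,y'-y\rangle\le0\}$ with $a\ne0$. A cut at $y\notin Q$ is a facet halfspace of $Q$ which excludes $y$. Let $T$ denote the part of $Q$ lying in all cuts received so far.

In the next two lemmas $0<r\le1/n$, and the procedures keep $O(n^2)$ numbers of $O(\log(1/r))$ bits. Both lemmas are proved in Section 4.

**Lemma 1.** *There are an integer constant $\Lambda$ and a deterministic procedure which repeatedly proposes a pair $(c,X)$ with*

$$T\subseteq c+\Lambda nXG,\qquad \|X^{-1}\|\le\Lambda n^2/r,\tag{2.2}$$

*and then receives an arbitrary cut at a point of $c+\frac1{64}XG$. It stops after $O(n\log(1/r))$ proposals and $O(n^3\log(1/r))$ operations. When it stops, $T$ contains no ball of radius $r$.*

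**Lemma 2.** *Suppose that a test at $y\in Q$ either accepts $y$ or gives a cut at $y$. A deterministic procedure, using $O(n\log(1/r))$ tests and $O(n^3\log(1/r))$ operations, ends in one of two ways:*

- *it reports, correctly, that $T$ contains no ball of radius $r$;*
- *it returns $(c,X)$ satisfying (2.2), such that the convex hull of the accepted points contains a translate of $\gamma XG$.*

*Here $\gamma=1/(\Lambda'n^{3/2}\log(1/r))$, and $\Lambda'\ge1$ is a constant.*

We fix $P=C_1n^4$, $r=1/(20nP^2)$ and $r'=\gamma r/(8\Lambda n^2)$. The integer constant $C_1$ is chosen so large that

$$P\ge160\Lambda n^{3/2}/\gamma.\tag{2.3}$$

With these values of $r$ and $r'$, both procedures use short numbers only.

### Frames and measurements

Put $F(z)=f(z)+(|z|^2-1)_+$ on $2G$, and $F=+\infty$ outside. Then $\min F=F(x^*)=f^*$, and $F$ has Lipschitz constant 5 on $2G$. The level sets $S(t)=\{F\le f^*+t\}$ satisfy

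$$x^*+\tfrac t5G\subseteq S(t)\subseteq\sqrt2\,G\quad(0<t\le1),\qquad x^*+\lambda(S(t)-x^*)\subseteq S(\lambda t)\quad(0\le\lambda\le1).\tag{2.4}$$

A *frame* is a map $\pi(y)=x+By$, where $x$ and $B$ are stored as long numbers. It is *$t$-good* if $B$ is nonsingular and $\pi^{-1}S(t)$ lies in $P^{-1}G$ and contains some ball of radius $P^{-2}$. By (2.4), the *initial frame* $\pi(y)=2Py$ is $t$-good for $1/n\le t\le1$.

A *measurement* at $y\in Q$ begins by computing $z\approx\pi(y)$ and $s\approx|z|^2$.

- If $s>3.5$, put $\varphi=+\infty$ and $g=z$.
- Otherwise evaluate $f$ at $z$. If $s>1$, add $s-1$ to the value and $2z$ to the subgradient. Call the result $(\varphi,g)$.

In both cases compute $a\approx B^Tg$.

Let $0<t\le1$, $\tau=t/10$ and $\eta=t/100$. Suppose that the errors are at most $\delta=c_0t$. For sufficiently small $c_0$, a measurement with finite $\varphi$ satisfies

$$|\varphi-F(z)|\le\eta,\qquad|\varphi-F(\pi y)|\le\eta,\qquad F(\pi y')\ge\varphi+\langle a,y'-y\rangle-\eta\quad(y'\in Q),\tag{2.5}$$

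and a measurement with $\varphi=+\infty$ satisfies

$$\langle a,y'-y\rangle<0\qquad(y'\in Q,\ |\pi y'|\le3/2).\tag{2.6}$$

Indeed, $|z-\pi y|$ and $|a-B^Tg|$ are at most $2\delta/\sqrt n$, while $|y'-y|\le2\sqrt n$. In the finite case $|z|\le1.9$, so (2.1) forces $|g|=O(1)$, and $(\varphi,g)$ is an answer for $F$ with error $O(\delta)$. In the infinite case $|z|\ge1.8$, so $\langle z,\pi y'-\pi y\rangle<-1/2$. This argument does not assume that the frame is good.

### A stage

A *stage at level $t$* starts from any frame $\pi$ and has three parts.

**A.** Run the procedure of Lemma 1 with radius $r'$. When $c\in Q$, measure at $c$ and cut with $a$; if $a=0$, end part A at once. When $c\notin Q$, use a facet. Let $\hat\varphi$ be the least measured value, obtained at $\hat y$ with computed point $\hat z$.

**B.** Run the procedure of Lemma 2 with radius $r$, starting again from $Q$. A test measures at $y$. It accepts $y$ if $\varphi\le\hat\varphi+2\tau$, and otherwise cuts with $a$.

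**C.** The stage *succeeds* if all of the following hold:

- $\hat\varphi<\infty$, and the computed value of $|\hat z|^2$ is at most $2.1$;
- part B never has to cut with $a=0$, and it returns a pair $(c,X)$;
- $|c|\le1/3$ and $\Lambda n\|X\|_F\le1/3$.

It then returns $\hat z$ and the new frame

$$x'=x+Bc,\qquad B'=B\,(80\Lambda nPX).\tag{2.7}$$

Otherwise it *fails* and returns its input frame.

Whatever the errors are, a stage uses $O(n\log n)$ evaluations and $O(n^3\log n)$ operations. We pad it with idle steps to exactly $N_0$ steps. We call it *accurate* if all its steps have error at most $c_0t$.

An overflow also counts as a failure. A good frame has $\|B\|\le2P^2$ and $|x|\le2P+2$. Hence a range $n^{O(1)}$ excludes overflow in an accurate stage started from a good frame.

**Lemma 3.** *Consider an accurate stage at level $t\le1$.*

*(a) If it succeeds, from whatever frame, then $f(\hat z)-f^*\le t$ and the new frame is $t$-good.*

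*(b) If its input frame is $t'$-good, where $t\le t'\le\min(nt,1)$, then it succeeds.*

*Proof.* Define the convex sets

$$K_-=\{y: F(\pi y)<\hat\varphi-\eta,\ |\pi y|\le\tfrac32\},\qquad K=\{y:F(\pi y)\le\hat\varphi+\tau,\ |\pi y|\le\tfrac32\}.$$

By (2.5) and (2.6), every $y'\in K_-\cap Q$ satisfies $\langle a,y'-y\rangle<0$ for each measurement of part A. In particular, this set is empty if $a=0$ occurs. By Lemma 1,

$$K_-\cap Q\ \text{ contains no ball of radius } r'.\tag{2.8}$$

If $\hat\varphi<\infty$, then in the same way the points of $K\cap Q$ satisfy all cuts of part B strictly. The accepted points satisfy $F(\pi y)\le\hat\varphi+3\tau$. Put $d=\hat\varphi-f^*$, so that $d\ge-\eta$.

(a) The set $K\cap Q$ contains $\hat y$. It lies in $\mathcal E=c+\Lambda nXG$, which is interior to $Q$. By convexity, the whole of $K$ lies in $\mathcal E$. Since $K$ is invariant under translations by $\ker B$, the matrix $B$ is nonsingular. Put $y^*=\pi^{-1}x^*$; then $y^*\in K$.

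By Lemma 2 and (2.2), the hull of the accepted points contains a ball of radius $8r'$. Suppose that $d>\tau$, and shrink this ball towards $y^*$ in the ratio $1/8$. On the resulting ball, $|\pi y|\le9/8$ and

$$F(\pi y)\le f^*+(d+3\tau)/8<\hat\varphi-\eta .$$

So this ball lies in $K_-\subseteq K\subseteq Q$, contrary to (2.8). Therefore $d\le\tau$, and $f(\hat z)\le F(\hat z)\le f^*+\tau+\eta\le f^*+t$.

It follows that the accepted points lie in $\pi^{-1}S(t)$, so this set contains a translate of $\gamma XG$. Also $\pi^{-1}S(t/20)\subseteq K$, and (2.4) gives

$$\pi^{-1}S(t)\subseteq y^*+20(K-y^*)\subseteq c+39\Lambda nXG .$$

Under the exactly computed frame (2.7), the preimage of $S(t)$ thus lies in $(2P)^{-1}G$. By (2.3) it contains a ball of radius $2P^{-2}$. Since $S(t)$ contains a ball of radius $t/5$, we have $\|B'^{-1}\|\le5/(2Pt)$.

The errors in computing $x'$ and $B'$ have norm at most $2c_0t\le t/100$. They change the preimage by a map $y\mapsto(I+D)^{-1}(y-v)$ with $\|D\|,|v|\le1/(40P)$. Hence the stored frame is $t$-good.

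(b) Now $\pi^{-1}S(t)\subseteq P^{-1}G$, and by (2.4) the set $\pi^{-1}S(t/20)$ contains a ball of radius $r\ge r'$. If $d>\tau$, including the case $d=\infty$, this ball lies in $K_-\cap Q$, contrary to (2.8). So $d\le\tau$, $\hat z\in S(t)$ and $|\hat z|^2\le2$.

The same ball lies in $K\cap Q$. Hence part B meets no zero cut and returns a pair $(c,X)$. Its accepted points lie in $P^{-1}G$, so $\gamma\|X\|\le1/P$. By (2.3), $\Lambda n\|X\|_F\le1/160$. The ellipsoid $c+\Lambda nXG$ meets $P^{-1}G$, so $|c|\le1/3$. □

*Proof of Theorem 1.* Put $t_m=\varepsilon n^m$, so that $1/n<t_M\le1$. Starting from the initial frame, run stages at the levels $t_M,t_{M-1},\dots,t_0$, each from the frame returned by the preceding one. Step $k$ belongs to the stage with $m=\lfloor(N-k)/N_0\rfloor$, so (1.2) makes every stage accurate. By Lemma 3 and induction, every stage succeeds and returns a good frame. The last stage returns the required point. □

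## 3. Stabilization when the number of steps is not prescribed

The algorithm above knows when the accurate steps will come. The next one runs indefinitely and knows only $n$ and $\varepsilon$. After a disturbance of size $\delta\ge\varepsilon$, of unknown size and duration, it recovers within $O(n\log(n\delta/\varepsilon))$ accurate steps. Checking earlier conclusions and backing up is a device from noisy search [4]; here Lemma 3(a) supplies the check.

**Theorem 2.** *Put $N_1=34N_0$. There is a deterministic algorithm which holds a point $\hat z_N$ after each step $N$ and has the following property for every $f\in\mathcal F$. If $N\ge(M+1)N_1$, and each of the last $(M+1)N_1$ steps $k$ has error at most*

$$c_0\,\varepsilon\,n^{\lfloor(N-k)/N_1\rfloor},\tag{3.1}$$

*then $f(\hat z_N)-f^*\le\varepsilon$. Earlier errors are arbitrary. The algorithm uses on average $O(n^2)$ operations per step and stores $O(n^2\log(M+2))$ numbers.*

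*Proof.* Let $q\ge1$ be the least integer with $2^q-1\ge M$. Put $m_i=2^i-1$ for $i<q$, and $m_q=M$. Keep frames $\pi_0,\dots,\pi_q$, all initially equal to the initial frame; $\pi_q$ is never changed. Call $\pi_i$ *good* if it is $t_{m_i}$-good. Each index $i<q$ can be marked, and initially none is.

Round $s=1,2,\dots$ has two slots of $N_0$ steps. An unused slot is idle.

*Check slot.* Let $2^i$ be the largest power of 2 dividing $s$. If $i<q$ and $i$ is unmarked, run a stage at level $t_{m_i}$ from $\pi_i$. On success, replace $\pi_i$ by the new frame. On failure, mark $i$.

*Repair slot.* Perform one stage of the repair of the largest marked index $i$, abandoning any repair of a smaller index. A repair starts from a copy of $\pi_{i+1}$ and runs through the levels $t_{m_{i+1}},\dots,t_{m_i}$, which takes at most $2^{i+1}$ stages. It then stores the result as $\pi_i$ and unmarks $i$.

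Let $\hat z_N$ be the point returned by the last successful check of $\pi_0$ in a completed round, or $0$ if there is none.

Fix $N$ as in the theorem, and count completed rounds only. Since $2^{q-1}\le M+1$, there are at least $16\cdot2^{q-1}$ of them. For $i<q$, a step $k$ in the last $16\cdot2^i$ rounds has $N-k<2^iN_1$. By (3.1), all stages which check or repair $\pi_i$ in these rounds are accurate.

We show by descending induction that $\pi_i$ is good and unmarked throughout the last $8\cdot2^i$ rounds. This holds for $i=q$. If it holds for all larger indices, then during the last $16\cdot2^i$ rounds $\pi_{i+1}$ is good and no repair of $i$ is interrupted.

Within $2^{i+1}$ rounds from the start of this period, $i$ is unmarked. Within $2^{i+1}$ further rounds it is checked. If the check succeeds, $\pi_i$ becomes good by Lemma 3(a). If it fails, a new repair makes $\pi_i$ good within $2^{i+1}$ further rounds, by Lemma 3. From then on every check succeeds and leaves $\pi_i$ good. At most $6\cdot2^i$ rounds have been used, which completes the induction.

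The last eight rounds therefore contain accurate, successful checks of $\pi_0$, and Lemma 3(a) applies with $t=\varepsilon$. □

**Remark.** Suppose that step $k$ is answered exactly for a function $f_k\in\mathcal F$, where $|f_{k+1}-f_k|\le\nu$ on $2G$. Relative to $f_N$, this answer has error at most $\nu(N-k)$. If $\varepsilon:=\nu N_1/c_0\le1$ and the long arithmetic has accuracy $c_0\varepsilon/n^2$, then (3.1) holds for every $N$. So after the first $(M+1)N_1$ steps, the moving minimum is followed with error $O(\nu n\log n)$, without a factor $\log(1/\nu)$.

## 4. Construction of the subalgorithms

The first procedure updates multipliers of inequalities in the manner of Yamnitsky and Levin [14], and discards unimportant inequalities as Vaidya's method does [13]. Its rule 1 plays the part of Sonnevend's internal stabilization: it keeps the localizing ellipsoid bounded.

*Proof of Lemma 1.* We first work in exact arithmetic. A received cut is written as $\langle\hat a,y\rangle\le\hat b$, with $1\le|\hat a|\le3$ and $|\hat b|\le4\sqrt n$.

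The procedure keeps $m$ *records*. Record $i$ consists of such an inequality, valid on $T$, a multiplier $\lambda_i\ge0$ and a vector $u_i\in\mathbf R^n$. Put $a_i=\lambda_i\hat a_i$ and $b_i=\lambda_i\hat b_i$. The procedure also keeps a matrix $X$ such that

$$\sum a_i=0,\qquad\sum u_ia_i^T=X^{-1}.\tag{4.1}$$

Initially $X=I$, and the records are the facets $\pm y_j\le1$ with $\lambda=1$ and $u=\pm e_j/2$. These $2n$ records are never deleted. Define

$$\beta=\sum b_i,\qquad c=X\sum(b_i-4|u_i|^4)u_i,\qquad\Psi=-\log|\det X|-\beta-\sum|u_i|^4-5\cdot10^{-6}m .$$

Every move of the procedure will increase $\Psi$. The moves are built from three operations.

*Merging.* Two records with the same inequality are merged by adding their multipliers and averaging their vectors, with the multipliers as weights. This preserves (4.1) and $\beta$, and does not increase $\sum|u_i|^4$.

*Contraction.* Call a unit vector $v$ *heavy* if $\sum|u_i|^2\langle u_i,v\rangle^2>1$. For such a $v$, replace each $u_i$ by $(I-\frac12vv^T)u_i$, and $X$ by $X(I+vv^T)$. This preserves (4.1). Each $|u_i|^4$ falls by at least $\frac34|u_i|^2\langle u_i,v\rangle^2$, so $\Psi$ gains at least $\frac34-\log2>0.05$.

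*Exchange.* Suppose that all $|u_i|\le1$. Let $(a,b,u)$ be given, such that $w=X^Ta$ has length at most $0.1$, the direction of $w$ is not heavy (or $w=0$), and $|u|\le2$. Put $s_i=\langle u_i,w\rangle$. Multiply each $\lambda_i$ by $1-s_i$, divide each $u_i$ by $1-s_i$, append $(a,b,u)$, and replace $X$ by $X(I+uw^T)^{-1}$.

This preserves (4.1), because $\sum s_ia_i=a$. We have

$$(1-s)^{-4}\le1+4s+13s^2\quad(|s|\le0.1),\qquad\sum|u_i|^4s_i^2\le|w|^2,\qquad\sum s_i(b_i-4|u_i|^4)=\langle a,c\rangle .$$

Hence, apart from its last term, $\Psi$ gains at least

$$\log(1+\langle u,w\rangle)-|u|^4-(b-\langle a,c\rangle)-13|w|^2.\tag{4.2}$$

The exchange is used in two ways. In either case, if the direction of $w$ is heavy, we contract along it instead and do nothing else.

- *Insertion.* Call an inequality *admissible* if $\hat b-\langle\hat a,c\rangle\le|X^T\hat a|/50$. Scale it so that $|w|=10^{-3}$, and take $u=50w$. By (4.2), $\Psi$ gains more than $5\cdot10^{-6}$, the growth of $m$ included.
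- *Deletion.* Suppose that $b_j\ge\langle a_j,c\rangle$ and $|X^Ta_j|\le10^{-6}$. Put $\mu=1/(1-\langle u_j,X^Ta_j\rangle)$, and exchange with $(-\mu a_j,-\mu b_j,u_j/\mu)$. Then $1-s_j=\mu$, so the appended triple and record $j$ cancel in (4.1) and in $\beta$. Remove both, which lowers $\sum|u_i|^4$ by $2|u|^4$. By (4.2) and the decrease of $m$, $\Psi$ gains at least $3\cdot10^{-6}$.

The procedure stops as soon as $2r\lambda_i>\beta+1$ for some $i$. Until then, each move applies the first applicable rule below.

1. If row $j$ of $X$ equals $\ell v^T$ with $|v|=1$ and $\ell>20$, merge records with multiplier 1 and vectors $\pm v/2$ into the initial records $\pm y_j\le1$. Replace $X$ by $X(I+\ell vv^T)^{-1}$. This preserves (4.1) and gains at least $\log21-2-\frac18>0.9$.
2. If $\beta>2n$, halve all multipliers and double $X$. This gains $\beta/2-n\log2>0.3n$.
3. If some $|u_i|>1$, contract along $u_i/|u_i|$, which is heavy.
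4. If $m>10^9n$, look for an admissible stored inequality. If there is one, insert it and merge it with its record. Otherwise delete a non-initial record.
5. Propose $(c,X)$ and insert the cut received. It is admissible, with $1/64$ in place of $1/50$.

The deletion in rule 4 is possible. If no stored inequality is admissible even with the constant $1/64$, then all $b_i\ge\langle a_i,c\rangle$ and

$$\sum|X^Ta_i|\le64\sum(b_i-\langle a_i,c\rangle)=64\beta\le128n.\tag{4.3}$$

So some non-initial record has $|X^Ta_j|\le2\cdot10^{-7}$.

*Bounds.* At all times $m\le10^9n+1$ and $|u_i|\le2$. Rule 1 lengthens no row of $X$ and makes row $j$ shorter than 1, so it is applied at most $n$ times in succession. Every other move at most doubles the row lengths. Hence these never exceed 40.

A run of rule 1 raises $\beta$ by at most $2n$. An exchange occurs only when $\beta\le2n$, and changes $\beta$ by $b-\langle a,c\rangle-4\sum s_i|u_i|^4\le1+m$. In view of rule 2, $\beta\le O(n)$ throughout.

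While the procedure has not stopped, it follows that $\beta\ge-1$ and $\lambda_i=O(n/r)$. By (4.1), $\|X^{-1}\|=O(n^2/r)$, so $\Psi\le O(n\log(1/r))$. Initially $\Psi\ge-3n$. Thus there are $O(n\log(1/r))$ moves, and rule 2 accounts for $O(\log(1/r))$ of them.

For $y\in T$, the slacks $\sigma_i=b_i-\langle a_i,y\rangle$ are nonnegative, and (4.1) gives

$$\sum\sigma_i=\beta,\qquad X^{-1}(y-c)=\sum(4|u_i|^4-\sigma_i)u_i.\tag{4.4}$$

At a proposal the last vector has length at most $4m+\beta=O(n)$, which proves (2.2). If $T$ contains a ball of radius $r$, then $\sigma_i\ge2r\lambda_i$ somewhere on it. By (4.4) the stopping condition is then not met.

*Rounding.* Let $\xi$ be a power of 2 of order $r^C$, with $C$ a large constant. Each move is applied to the stored data, and the new $X,u_i,\lambda_i$ are stored within $\xi$ on a grid of mesh $\xi$, keeping $\lambda_i\ge0$. All nonzero divisors in one move are at least $\xi^{O(1)}$, so $O(\log(1/r))$ bits suffice. The proposed centre is also rounded. A received cut is rounded as well, with $\hat b$ raised so that it stays valid on $T$. It stays admissible because $1/64<1/50$.

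The estimates for the gains did not use (4.1). Consider the defects

$$p=\sum a_i,\qquad E=\sum u_ia_i^T-X^{-1}.$$

An exact move leaves $E$ unchanged or multiplies it by a matrix of norm at most 1. It leaves $p$ unchanged, halves it, or subtracts $E^Tw$.

By the bounds above, one rounding changes $p$, $E$ and $\Psi$ by at most $\xi r^{-O(1)}$, where the exponent does not depend on $C$. By induction on the moves, $|p|$ and $\|E\|$ remain at most $\xi r^{-O(1)}$. For large $C$, every move therefore still gains at least $10^{-6}$, and (4.3) and (4.4) hold with additive errors below 1. All conclusions persist.

*Work.* Rule 4 needs approximate values of the vectors $X^T\hat a_i$, and we keep these. Except in rule 2, $X$ changes by a known rank-one matrix and a rounding error. So all these vectors are updated in $O(n^2)$ operations, and their errors only add up, remaining at most $\xi r^{-O(1)}$. This is covered by the margins in rule 4. After rule 2 we recompute them in $O(n^3)$ operations. Everything else costs $O(n^2)$ per move. □

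*Proof of Lemma 2.* Run the procedure of Lemma 1, and report if it stops. Keep an additional matrix $Z$, initially $r_0^{-1}I$, where $r_0$ is the largest power of 2 not exceeding $r/(400\Lambda n^{5/2})$.

At a proposal, inspect the columns of $ZX$. If all have length at most 200, return $(c,X)$. Otherwise choose a column $j$ of length at least 128, and put $v=Xe_j/64$. Test $c+v$ and $c-v$, using a facet for a point outside $Q$.

If a cut results, pass it to the procedure. If both points are accepted, replace $Z$ by

$$(I-\tfrac12ww^T)Z,\qquad w=Zv/|Zv|,$$

and inspect the columns again.

Put $\Sigma=(Z^TZ)^{-1}$. An update multiplies $\det\Sigma$ by 4. It adds to $\Sigma$ the matrix $3vv^T/|Zv|^2\preceq vv^T$, and $|v|^2\le n$. After $k$ updates, therefore,

$$\det\Sigma\ge2^kr_0^{2n},\qquad\Sigma\preceq2\Big(r_0^2I+\sum_{i\le k}v_iv_i^T\Big).\tag{4.5}$$

The spare factors allow $Z$ to be rounded to the mesh $\xi$, since $\|Z\|$ and $\|Z^{-1}\|$ are at most $r^{-O(1)}$. From (4.5) we get $2^k\le(2+2kn/r_0^2)^n$, so $k=O(n\log(1/r))$.

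On return, $\|ZX\|\le200\sqrt n$, so $XX^T\preceq200^2n\Sigma$. By (2.2) and the choice of $r_0$, the term $r_0^2I$ in (4.5) contributes at most $\frac12XX^T$ to this bound. Hence

$$XX^T\preceq400^2n\sum v_iv_i^T .$$

The hull of the accepted points contains the Minkowski average of the $k$ accepted segments. This average is a translate of $k^{-1}\sum[-v_i,v_i]$, which contains

$$k^{-1}\Big(\sum v_iv_i^T\Big)^{1/2}G\ \supseteq\ (400k\sqrt n)^{-1}XG .$$

Finally, $ZX$ is kept up to date in the same way as the vectors $X^T\hat a_i$. Its small errors are covered by the gap between 128 and 200. □

## 5. Optimality of the admissible errors

**Theorem 3.** *There are constants $c_1>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\varepsilon\le1/n$, $N\le\exp(n^{1/4})$ and $1\ge\delta_1\ge\dots\ge\delta_N\ge0$. Suppose that a deterministic $N$-step algorithm, with unlimited exact computation, finds an $\varepsilon$-optimal point of every $f\in\mathcal F$ whenever the $k$-th answer has error at most $\delta_k$ for each $k$. Then*

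$$\delta_k\le16\,\varepsilon\;n^{\lfloor(N-k)/(c_1n\log n)\rfloor}\qquad(1\le k\le N).$$

We use a family of functions on nested cubes, a simplified form of those in [3], [9], [10]. Let $d=n-1$, and let $\sigma_0,\dots,\sigma_{S-1}\in\{\pm1\}^d$ be independent and uniformly distributed. Put $r_s=8^{-s}$, $y_0=0$ and $y_{s+1}=y_s-\frac12r_s\sigma_s$. Define on $\mathbf R^d$

$$h_s(y)=16^{-s}\max\Big\{\max_j\sigma_{sj}(y-y_s)_j+\frac{r_s}4,\ \|y-y_s\|_\infty-r_s\Big\},\qquad h=\max(0,h_0,\dots,h_{S-1}).$$

For $s'>s$ we have $\|y_{s'}-y_s\|_\infty\le\frac47r_s$. Consequently $h$ vanishes at $y^*=y_S$. The coordinates of $y^*$ are independent, symmetric and bounded by 1. Every affine piece $\langle a,y\rangle+b$ of $h$ has $\|a\|_1\le1$ and $|b|\le1$.

**Lemma 4.** *Let a deterministic strategy query $h$ at no more than $dS/4$ points. Exact answers can be given so that, with probability at least $1/2$, all these points have $h\ge128^{-S}$.*

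*Proof.* At a query $y$, take the first level $s$ with undisclosed signs. Disclose them in decreasing order of $|(y-y_s)_j|$, until one satisfies $\sigma_{sj}(y-y_s)_j\ge0$. If the level is exhausted first, continue with the next. Each disclosure ends the process with probability at least $1/2$, so on average at most two signs are disclosed per query.

Suppose that the process ends in this way at level $s$, and put $D=\|y-y_s\|_\infty$. Then

$$h_s(y)\ge16^{-s}\max(r_s/4,\ D-r_s)\ge16^{-s}(D+r_s)/9 .$$

Every later level is at most $16^{-s-1}(D+r_s)$ at $y$. The undisclosed pieces of level $s$ do not exceed the piece just found. So the disclosed signs determine $h(y)$ and an active piece, and $h(y)\ge128^{-S}$.

By Markov's inequality, with probability at least $1/2$ some sign is never disclosed. In that event every query ends as described. □

*Proof of Theorem 3.* Fix $k$ with $\delta:=\delta_k\ge16\varepsilon$. It suffices to prove

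$$N-k\ge c_1n\log(n\delta/\varepsilon).\tag{5.1}$$

We answer the first $k$ queries with error at most $\delta$ and the others exactly. The output counts as one more query. Write $x=(x_0,x')\in\mathbf R\times\mathbf R^d$.

*Case 1: $\delta\ge n\varepsilon$.* Take

$$f(x)=\frac{\delta}{3\sqrt n}\,h(\sqrt n\,x').$$

Then $f\in\mathcal F$ and $0\le f\le\delta$ on $2G$, so the first $k$ answers may all be $(0,0)$. An $\varepsilon$-optimal point has $h\le3\sqrt n\,\varepsilon/\delta\le3\sqrt{\varepsilon/\delta}$. Choose the largest $S$ for which $128^{-S}$ exceeds the last number. Lemma 4 gives $N-k+1>dS/4$, which implies (5.1) for large $n$.

*Case 2: $\delta<n\varepsilon$.* We must show that $N-k$ is at least of order $n\log n$. As in the lower bounds for volume computation [1], the early answers imitate a ball, which they are too few to determine.

Put $\rho=n^{-1/3}$, and answer the first $k$ queries according to $\frac12(|x|-\rho)_+$. Let $g_i$ be the unit vectors in the directions of the nonzero queries, and put

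$$W(x)=\max\big(0,\ \max_i\langle g_i,x\rangle-\rho\big).$$

At these queries $W(x)=(|x|-\rho)_+$, and each answer is an affine minorant of $W/2$.

A coordinate of a random unit vector exceeds $\rho$ in modulus with probability at most $2e^{-n\rho^2/2}$. Since $k\le\exp(n^{1/4})$, for large $n$ we can choose orthonormal coordinates in which all $\|g_i\|_\infty\le\rho$. In these coordinates define

$$H(x)=\max_{(a,b)}\Big(\langle a,x'\rangle+\frac{bx_0}{\sqrt n}\Big),\qquad f(x)=\frac12\max\{W(x),\,H(x)-2\rho^2\}+\frac\delta4\Big(\frac12-x_0\Big)_+,$$

where $(a,b)$ runs over the affine pieces of $h$. The function $f$ is convex and nonnegative, with Lipschitz constant at most 1.

At each of the first $k$ queries $H(x)\le2\rho|x|$, so $H(x)-2\rho^2\le W(x)$. There $0\le f-W/2\le\delta$, while $f\ge W/2$ everywhere. The answers already given thus satisfy (2.1), for every choice of the signs.

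For $x_0>0$ we have $H(x)=(x_0/\sqrt n)\,h(\sqrt n\,x'/x_0)$. For $x_0\le0$ we have $H(x)=\|x'\|_\infty+|x_0|/\sqrt n$, independently of the signs. So each later query to $f$ can be answered exactly from at most one query to $h$.

Put $x^*=\frac12(1,y^*/\sqrt n)\in G$; then $H(x^*)=0$. By Hoeffding's inequality, $\langle g_i,x^*\rangle>\rho$ has probability at most $e^{-n\rho^2/2}$ for each $i$. So with probability greater than $1/2$ we have $W(x^*)=0$, and then $f\in\mathcal F$ and $f^*=0$.

In that event an $\varepsilon$-optimal point has $x_0\ge1/4$ and $H\le2\rho^2+2\varepsilon$. Hence

$$h(\sqrt n\,x'/x_0)\le16\,n^{-1/6}.$$

Choose the largest $S$ with $128^{-S}>16n^{-1/6}$. If $N-k+1\le dS/4$, then by Lemma 4 some choice of signs gives a function in $\mathcal F$ on which the algorithm fails. Therefore $N-k+1>dS/4$. For large $n$, $S$ is of order $\log n$, and (5.1) follows. □

**Remark.** For large $n$ and $\varepsilon\le1/n$, consider $f=H/2+4\varepsilon(\frac12-x_0)_+$. The origin is $2\varepsilon$-optimal, while an $\varepsilon$-optimal point has $h\le8\sqrt\varepsilon$. By Lemma 4, order $n\log(1/\varepsilon)$ exact evaluations are still necessary. So the number of steps in Theorem 1 has the optimal order in this range, and the frames of Section 2 cannot be replaced by approximate minimum points.
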